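\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\numberwithin{equation}{section}
\newcommand{\thmref}[1]{Theorem \ref{#1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\diag}{diag}

\title[Exponent two over some division rings]{Gram-Schmidt and matrix multiplication with exponent two over some division rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Every division ring of characteristic $0$ embeds in a division ring over which two $(d\times d)$-matrices can be multiplied with $d^{2+o(1)}$ ring operations. Any given involution extends to a suitable such ring, and there Hermitian and skew-Hermitian forms can be orthogonally decomposed at the same cost. The reason is that every rational $(n\times n\times n)$-tensor has rank $O(n\log n)$ when coefficients are taken from a suitable division ring. Operations have unit cost and the algorithms use noncentral constants. No new bound over fields, or on bit complexity, is claimed.
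\end{abstract}

\maketitle

%--------------------
\section{Introduction}

Let $\Delta$ be a division ring with an involution $\sigma$, that is, an anti-automorphism with $\sigma^2=1$. A Hermitian or skew-Hermitian form on $\Delta^d$ is given by a matrix $B=sB^{\sigma t}$ with $s=\pm1$. The Gram-Schmidt problem asks for an invertible $A$ such that
\begin{equation}\label{eq:standard}
 ABA^{\sigma t}=B_1\oplus\cdots\oplus B_m,\qquad
 \text{each $B_i$ of size $1$ or equal to }J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{equation}
Wilson \cite{Wilson} solved it over every division ring at the cost of matrix multiplication, and called the algorithm optimal because of a matching lower bound over fields. This leaves open what that cost is when $\Delta$ is far from commutative. The exponent $\omega$ of matrix multiplication over the center is an upper bound, but an algorithm over $\Delta$ has more constants available. We show that with enough constants the exponent is $2$.

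We count operations as in the definition of $\omega$; see \cite[Chapters 4 and 15]{BCS}. An algorithm is a straight line program for each input size, or a computation tree if it needs tests. It may contain constants from $\Delta$. Each addition, subtraction, multiplication, inversion, application of $\sigma$ and equality test costs one unit. Multiplications by constants are counted.

\begin{thm}\label{thm:main}
There is a countable division ring $\Omega$ of characteristic $0$ such that the following hold for every division ring $\Delta\supseteq\Omega$.
\begin{enumerate}[(i)]
\item For every $n\geq2$ and every $(n\times n\times n)$-array $T$ of rational numbers, there are $r=O(n\log n)$, constants $W_{\gamma i},U_{i\alpha}\in\Omega$, and $\ell_{i\beta}\in\{0,1\}$, such that for all $x,y\in\Delta^n$ and all $\gamma$,
\begin{equation}\label{eq:bilinear}
 \sum_{\alpha,\beta}T_{\alpha\beta\gamma}\,x_\alpha y_\beta
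 =\sum_{i=1}^r W_{\gamma i}\Big(\sum_\alpha U_{i\alpha}x_\alpha\Big)\Big(\sum_\beta \ell_{i\beta}y_\beta\Big).
\end{equation}
\item Two $(d\times d)$-matrices over $\Delta$ can be multiplied with $d^2(\log d)^{O(\log\log d)}$ operations in $\Delta$, using constants from $\Omega$.
\item If $\sigma$ is an involution of $\Delta$, then from a $(d\times d)$-matrix $B=sB^{\sigma t}$ one can compute an invertible $A$ satisfying \eqref{eq:standard} with $d^2(\log d)^{O(\log\log d)}$ operations in $\Delta$, using constants from $\Omega$.
\end{enumerate}
The implied constants are absolute. Every division ring $\Delta_0$ of characteristic $0$ embeds in such a $\Delta$, and $\Delta$ can be chosen so that a given involution of $\Delta_0$ extends to it.
\end{thm}

A matrix product has $d^2$ distinct entries to compute, so the exponent of matrix multiplication over these rings is exactly $2$. In (iii) the cost is within a factor $d^{o(1)}$ of the size of the input.

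As far as we know, the best earlier bounds for any division ring of characteristic $0$ were those inherited from fields. That line of work runs from Strassen \cite{Strassen69} to $\omega<2.3714$ in \cite{ADWXXZ} and the recent bound $\omega\leq9/4$ of \cite{OpenAI}; see also \cite{DLSW}. Part (i) is false over fields, since a dimension count gives rational tensors of complex rank at least $n^2/3$. The known general bounds for asymptotic rank are of order $n^{2\omega/3}$ \cite{Strassen88,AL}. We were guided by the theorem of Efremenko, Garg, Oliveira and Wigderson \cite{EGOW} that rank methods prove only linear lower bounds on the rank of such tensors. Over a general division ring, matrix rank is available but the dimension count is not.

Once the $\ell_{i\beta}$ are fixed, \eqref{eq:bilinear} amounts to $n^3$ bilinear equations in $O(n^2\log n)$ unknowns. Section \ref{sec:solve} gives a rank condition under which such an overdetermined system is solvable in some division algebra. Section \ref{sec:points} chooses the $\ell_{i\beta}$ so that the condition holds. Section \ref{sec:algorithms} gives the algorithms. The methods we borrow are credited where they are used.

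\thmref{thm:main} concerns the number of ring operations only. We give no efficient encoding of the elements of $\Omega$, and we do not decide whether $\omega=2$ over fields. Section \ref{sec:adjust} returns to these limits.

%----------------------------
\section{Solving bilinear equations}\label{sec:solve}

Let $k$ be a field. A \emph{tuple} $N=(N_j)$ is a finite list of linear maps $V\to V'$ between two finite-dimensional $k$-vector spaces. Put
\[
 \nu(N)=\min\{\codim X+\dim Y : X\leq V,\ Y\leq V',\ N_jX\leq Y\text{ for all }j\}.
\]
This is the noncommutative rank of $N$ \cite{FR}, though we use only the definition. Note that $\rk N_j\leq\nu(N)$ for all $j$.

\begin{thm}\label{thm:solve}
Let $R_1,\dots,R_h$ be $(p\times q)$-matrices over $k$. Suppose that
\begin{equation}\label{eq:hyp}
 \rk\Big(\sum_j R_j\otimes N_j\Big)>2\nu(N)\qquad\text{for every nonzero tuple }N=(N_1,\dots,N_h).
\end{equation}
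Then for all $c_1,\dots,c_h\in k$ there are a division $k$-algebra $D$, a row $w\in D^p$ and a column $u\in D^q$ with $wR_ju=c_j$ for all $j$.
\end{thm}

We will realize the unknowns as morphisms between three objects, and then change the surrounding abelian category until the three objects are simple and isomorphic. The change is modeled on Bridgeland's construction of stability conditions on surfaces \cite{Bridgeland}, with \eqref{eq:hyp} in the role of the Bogomolov inequality. Obtaining division rings from rank functions goes back to Cohn \cite{Cohn}. Chuang and Lazarev \cite{CL} relate rank functions to stability conditions and to differential graded skew fields.

We use three standard facts. A \emph{heart} means the heart of a bounded $t$-structure on a triangulated category. It is a full abelian subcategory, its short exact sequences give triangles, and $\Hom(X[1],Y)=0$ for objects $X,Y$ in it.
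\begin{enumerate}[(a)]
\item Suppose that $S_1,S_2,S_3$ generate a $k$-linear triangulated category with finite-dimensional graded $\Hom$ spaces, that $\End(S_i)=k$, and that $\Hom(S_i,S_j[l])=0$ unless $l=j-i\geq0$. Then the iterated extensions of the $S_i$ form a heart. This is a case of \cite[Lemma 3.14]{Macri}.
\item A \emph{torsion pair} in a heart $\mathcal A$ is a pair of full subcategories $(\mathcal T,\mathcal F)$ such that $\Hom(\mathcal T,\mathcal F)=0$ and every object has a subobject in $\mathcal T$ with quotient in $\mathcal F$. Its \emph{tilt} consists of the objects $Z$ whose cohomology with respect to $\mathcal A$ satisfies $H^{-1}Z\in\mathcal F$, $H^0Z\in\mathcal T$, and $H^iZ=0$ otherwise. The tilt is again a heart \cite[Proposition I.2.1]{HRS}.
\item The quotient of an abelian category by a Serre subcategory $\mathcal N$ is abelian, and the quotient functor is exact. Subobjects in the quotient lift, and a morphism becomes zero exactly when its image lies in $\mathcal N$ \cite[Chapter III]{Gabriel}.
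\end{enumerate}

\begin{proof}[Proof of \thmref{thm:solve}]
If all $c_j$ vanish take $w=0$, so assume that some $c_j\neq0$. Applying \eqref{eq:hyp} to $(1\times1)$-matrices shows that the $R_j$ are linearly independent.

Define a $k$-linear additive category whose objects are the finite direct sums of three objects $P_1,P_2,P_3$. Set $\End(P_i)=k$ and $\Hom(P_i,P_j)=0$ for $i>j$. Give $\Hom(P_1,P_2)$ a basis $u_1,\dots,u_q$ and $\Hom(P_2,P_3)$ a basis $w_1,\dots,w_p$. Let $\Hom(P_1,P_3)$ be spanned by the composites $w_au_b$, subject only to the relations
\[
 \sum_j\lambda_j\,wR_ju=0\qquad\text{whenever }\sum_j\lambda_jc_j=0,\quad\lambda_j\in k.
\]
As the $R_j$ are independent, there is a nonzero $z:P_1\to P_3$ with $wR_ju=c_jz$ for all $j$.

Let $\mathcal K$ be the homotopy category of bounded complexes over this category. Alternating sums of multiplicities define integer functions $\theta$ and $\eta$ on the objects of $\mathcal K$, additive on triangles, with
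\[
 \theta(P_1)=\theta(P_2)=\theta(P_3)=1,\qquad \eta(P_1)=1,\quad\eta(P_2)=0,\quad\eta(P_3)=-1.
\]
Our aim is a heart which contains all three $P_i$ and on which $\theta\geq0$.

\smallskip
\noindent\textbf{[Initial heart]}
By (a), the objects $S_i=P_i[1-i]$ generate a heart $\mathcal A_0$ under extensions. Up to isomorphism it consists of the complexes
\[
 V_1\otimes P_1\xrightarrow{\ \sum f_b\otimes u_b\ }V_2\otimes P_2\xrightarrow{\ \sum g_a\otimes w_a\ }V_3\otimes P_3
\]
in degrees $0,1,2$. Indeed, these complexes are filtered by copies of the $S_i$, and the mapping cone formula shows that they are closed under extensions. There are no nonzero homotopies between them. So morphisms are triples of linear maps commuting with the $f_b$ and $g_a$, and subobjects are invariant triples of subspaces. With $v_i=\dim V_i$ we have $\theta=v_1-v_2+v_3$ and $\eta=v_1-v_3$.

Let $\mathcal T_0$ consist of the objects whose nonzero quotients all have $\eta>0$. Let $\mathcal F_0$ consist of those whose subobjects all have $\eta\leq0$. Clearly $\Hom(\mathcal T_0,\mathcal F_0)=0$. In any object, a subobject that is minimal among those maximizing $\eta$ lies in $\mathcal T_0$ and has quotient in $\mathcal F_0$. So $(\mathcal T_0,\mathcal F_0)$ is a torsion pair. We claim that for $F\in\mathcal F_0$,
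\begin{equation}\label{eq:bog}
 \theta(F)+\eta(F)\leq0,\qquad\text{strictly if $F\neq0$ and $\eta(F)=0$.}
\end{equation}
The left side is $2v_1-v_2$, so the claim is immediate if $v_1=0$. Suppose that $v_1>0$. Since $F$ is a complex, the block matrix $(g_af_b)$ equals $\sum R_j\otimes N_j$ for some maps $N_j:V_1\to V_3$. This matrix has rank at most $v_2$. If $N_jX\leq Y$ for all $j$, then $(X,\sum_b f_bX,Y)$ is a subobject of $F$, and so $\dim X\leq\dim Y$. Hence $\nu(N)=v_1$, and \eqref{eq:hyp} gives $v_2>2v_1$. This proves \eqref{eq:bog}.

\smallskip
\noindent\textbf{[First tilt]}
Let $\mathcal A_1$ be the tilt of $(\mathcal T_0,\mathcal F_0)$. For $Z\in\mathcal A_1$ we have $\eta(Z)=\eta(H^0Z)-\eta(H^{-1}Z)\geq0$. Equality forces $Z=F[1]$ with $F\in\mathcal F_0$ and $\eta(F)=0$. By \eqref{eq:bog},
\begin{equation}\label{eq:pos}
 0\neq Z\in\mathcal A_1,\quad\eta(Z)=0\qquad\Longrightarrow\qquad\theta(Z)>0.
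\end{equation}
Next fix $X\in\mathcal A_1$ and let $Z$ be a quotient of $X$. Then $\eta(Z)\leq\eta(X)$, and \eqref{eq:bog} gives
\[
 \theta(Z)=\theta(H^0Z)-\theta(H^{-1}Z)\geq\theta(H^0Z)+\eta(H^{-1}Z)\geq\theta(H^0Z)-\eta(X).
\]
Since $H^0Z$ is a quotient of $H^0X$ in $\mathcal A_0$, the right side is bounded below independently of $Z$. Therefore $\theta$ is bounded above on the subobjects of $X$.

Let $\mathcal T_1$ consist of the objects of $\mathcal A_1$ whose quotients all have $\theta\geq0$. Let $\mathcal F_1$ consist of those whose nonzero subobjects all have $\theta<0$. Again $\Hom(\mathcal T_1,\mathcal F_1)=0$. Among the subobjects of $X$ maximizing $\theta$, choose $Y$ maximizing $\eta$. Then $Y\in\mathcal T_1$. A nonzero subobject of $X/Y$ with $\theta\geq0$ would have $\theta=\eta=0$, contrary to \eqref{eq:pos}. So $X/Y\in\mathcal F_1$, and $(\mathcal T_1,\mathcal F_1)$ is a torsion pair.

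\smallskip
\noindent\textbf{[Locating the three objects]}
We have $S_1\in\mathcal T_0$ and $S_2,S_3\in\mathcal F_0$. So $P_1$, $P_2$ and $P_3[-1]$ lie in $\mathcal A_1$, with $\eta$ equal to $1$, $0$ and $1$ respectively.

Every nonzero quotient $Z=P_1/Y$ has $\theta(Z)>0$. If $\eta(Z)=0$ this is \eqref{eq:pos}. Otherwise $\eta(Y)=0$, so $Y=F[1]$ with $F\in\mathcal A_0$. Then $\Hom(Y,P_1)=0$, so $Y=0$ and $\theta(Z)=1$. In particular $P_1\in\mathcal T_1$.

Every quotient of $P_2$ has $\eta=0$, so $P_2\in\mathcal T_1$ by \eqref{eq:pos}.

Finally, let $Y$ be a nonzero subobject of $P_3[-1]=S_3[1]$, with quotient $Z$. If $\eta(Y)=0$, then $Y=F[1]$ with $F\in\mathcal F_0$ and $\eta(F)=0$, and we get a nonzero map $F\to S_3$. This map is onto, so its kernel has $\eta=1$, contradicting $F\in\mathcal F_0$. Thus $\eta(Z)=0$, and $\theta(Y)=-1-\theta(Z)<0$ by \eqref{eq:pos}. So $P_3[-1]\in\mathcal F_1$.

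\smallskip
\noindent\textbf{[Second tilt]}
The tilt $\mathcal A_2$ of $(\mathcal T_1,\mathcal F_1)$ now contains $P_1,P_2,P_3$. On $\mathcal A_2$ we have $\theta\geq0$, and an object with $\theta=0$ lies in $\mathcal T_1$. The objects with $\theta=0$ form a Serre subcategory $\mathcal N$. In $\mathcal Q=\mathcal A_2/\mathcal N$ each $P_i$ is simple, because $\theta(P_i)=1$.

We claim that a nonzero morphism $P_1\to P_j$ stays nonzero in $\mathcal Q$. Otherwise its image $G$ in $\mathcal A_2$ has $\theta(G)=0$, so $G\in\mathcal T_1\subseteq\mathcal A_1$. Let $G'$ be the image in $\mathcal A_1$ of the nonzero map $P_1\to G$. It is a nonzero quotient of $P_1$, so $\theta(G')>0$. Then $\theta(G/G')<0$, contradicting $G\in\mathcal T_1$.

Hence $u_1$ and $z$ are isomorphisms in $\mathcal Q$. By Schur's lemma $D=\End_{\mathcal Q}(P_1)$ is a division $k$-algebra. The row with entries $z^{-1}w_au_1$ and the column with entries $u_1^{-1}u_b$ solve the equations.
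\end{proof}

%----------------------------
\section{Evaluation points that preserve rank}\label{sec:points}

For a tuple $M=(M_1,\dots,M_n)$ and a vector $\ell$ of $n$ scalars, write $M(\ell)$ for the linear combination of the $M_j$ with coefficients $\ell$. A generic complex $\ell$ has $\rk M(\ell)\geq\nu(M)/2$ \cite{FR}. We need a short list of points that is fixed before $M$ is given and works for matrices of every size.

\begin{thm}\label{thm:points}
For $n\geq2$ there is a list $\ell_1,\dots,\ell_r\in\{0,1\}^n$, with repetitions allowed and $r=O(n\log n)$, such that every $n$-tuple $M$ of complex matrices of a common size satisfies
\[
 \sum_{i=1}^r\rk M(\ell_i)\geq3n\,\nu(M).
\]
\end{thm}

The rank of a sum is close to the sum of the ranks when the images are nearly independent and the row spaces are too. We will detect near independence by rescaling and taking a second moment, a method used for block design matrices in \cite{DGOS}. The rescaling is a variant of theorems of Barthe \cite{Barthe} and Forster \cite{Forster}. We include a proof, whose compactness argument follows \cite{BCCT}. Here $\preceq$ is the positive semidefinite order.

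\begin{lem}\label{lem:scale}
Let $K>0$ and let $E_1,\dots,E_n\leq\mathbb C^m$ satisfy $\sum_j\dim(E_j\cap P)\leq K\dim P$ for every subspace $P$. Then there is an inner product whose orthogonal projections $\pi_j$ onto the $E_j$ satisfy $\sum_j\pi_j\preceq2KI$.
\end{lem}

\begin{proof}
Let the columns of $F_j$ be a basis of $E_j$. For positive definite $H\preceq I$ put
\[
 \psi(H)=(\det H)^{-2K}\prod_j\det(F_j^*HF_j).
\]
We first show that $\psi$ attains a minimum. Write $H=Q^*\diag(\lambda_1,\dots,\lambda_m)Q$ with $Q$ unitary and $1=\lambda_0\geq\lambda_1\geq\dots\geq\lambda_m>0$. By the Cauchy-Binet formula,
\[
 \det(F_j^*HF_j)=\sum_{|S|=\dim E_j}\lambda_S\,|\det(QF_j)_S|^2,\qquad\lambda_S=\prod_{i\in S}\lambda_i,
\]
where $(QF_j)_S$ consists of the rows indexed by $S$.

Call index sets $S_1,\dots,S_n$ with $|S_j|=\dim E_j$ \emph{admissible} if the numbers $a_i=\sum_j|S_j\cap\{i+1,\dots,m\}|$ satisfy $a_i\leq K(m-i)$ for $0\leq i<m$. In that case
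\[
 \prod_j\lambda_{S_j}=\prod_{i=0}^{m-1}(\lambda_{i+1}/\lambda_i)^{a_i}\geq(\det H)^K.
\]
For a given $Q$, let $S_j$ index the rows of $QF_j$ that are not combinations of earlier rows. Then $|S_j\cap\{i+1,\dots,m\}|=\dim(E_j\cap P)$, where $P$ is the kernel of the first $i$ rows of $Q$. So this choice is admissible, and its minors are nonzero. Thus the maximum of $\prod_j|\det(QF_j)_{S_j}|^2$ over admissible choices is a positive continuous function of $Q$. By compactness it is at least some $c>0$. Therefore $\psi(H)\geq c(\det H)^{-K}$, and $\psi$ has a minimizer $H$.

Let $\pi_j$ be the standard orthogonal projection onto $H^{1/2}E_j$. For $Z\succeq0$ and small $\epsilon\geq0$, the matrix $H^{1/2}(I-\epsilon Z)H^{1/2}$ is in the domain of $\psi$. Differentiating $\log\psi$ at $\epsilon=0$ gives $2K\tr Z-\sum_j\tr(\pi_jZ)\geq0$. Hence $\sum\pi_j\preceq2KI$, and the inner product defined by $H$ has the required property.
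\end{proof}

We also use a theorem of Batson, Spielman and Srivastava \cite[Theorem 3.1]{BSS}, in the following form. Let $v$ be a finitely supported random vector in $\mathbb R^m$ with $\Sigma=\mathbb E\,vv^t$ positive definite. Then there are weights $\mu(v)\geq0$ on its values, of which $O(m)$ are nonzero, such that
\begin{equation}\label{eq:BSS}
 \Sigma\preceq\sum_v\mu(v)\,vv^t\preceq\tfrac{10}{9}\Sigma.
\end{equation}

\begin{proof}[Proof of \thmref{thm:points}]
Let $K_0$ be the least power of $2$ with $K_0\geq2n$. Below, $K$ runs over the scales $2,4,\dots,K_0$. We write $1_S\in\{0,1\}^n$ for the indicator vector of a set $S\subseteq\{1,\dots,n\}$.

\smallskip
\noindent\textbf{[Choice of points]}
Fix $K$ and put $\tau=1/(16K)$. Form a random set $S$ by including each index independently with probability $\tau$, and apply \eqref{eq:BSS} to $v=(1,1_S)$. We obtain weights $\mu_K(S)$, of which $O(n)$ are nonzero. The diagonal entries of \eqref{eq:BSS} give
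\begin{equation}\label{eq:first}
 \sum_S\mu_K(S)\leq\tfrac{10}{9},\qquad\sum_{S\ni j}\mu_K(S)\geq\tau\quad\text{for every }j.
\end{equation}
For every real positive semidefinite $(n\times n)$-matrix $\Gamma$, its upper bound gives
\begin{equation}\label{eq:second}
 \sum_S\mu_K(S)\sum_{i,j\in S}\Gamma_{ij}\leq\tfrac{10}{9}\Big(\tau\tr\Gamma+\tau^2\sum_{i,j}\Gamma_{ij}\Big).
\end{equation}
For each $K$ and $S$, put $\lceil192n\,\mu_K(S)\rceil$ copies of $1_S$ in the list. Each scale contributes $O(n)$ points, so $r=O(n\log n)$. It remains to prove that every tuple $M$ of maps $V\to V'$ satisfies
\begin{equation}\label{eq:goal}
 \sum_K\sum_S\mu_K(S)\rk M(1_S)\geq\nu(M)/64.
\end{equation}

\smallskip
\noindent\textbf{[Splitting into scales]}
For $X\leq V$ and $Y\leq V'$, let $\rho(X,Y)$ be the sum of the ranks of the $n$ maps $X\to V'/Y$ induced by the $M_j$. For $\kappa\geq1$ define
\[
 f(\kappa)=\min_{X,Y}\big(\codim X+\dim Y+\rho(X,Y)/\kappa\big).
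\]
Enlarging $Y$ by all the $M_jX$ shows that $f(1)\geq\nu(M)$. Taking $X=V$ and $Y=0$ shows that $f(K_0)\leq n\nu(M)/K_0\leq\nu(M)/2$. For each scale $K$ fix a pair attaining $f(K)$, and let $\rho_K$ be its value of $\rho$. Using the same pair at $K/2$ gives $f(K/2)\leq f(K)+\rho_K/K$. Summing over the scales,
\begin{equation}\label{eq:scales}
 \sum_K\rho_K/K\geq\nu(M)/2.
\end{equation}

\smallskip
\noindent\textbf{[One scale]}
Fix $K$ and its pair $(X,Y)$, and let $\overline M_j:X\to V'/Y$ be the induced maps. Let $E_j\leq V'/Y$ be the image of $\overline M_j$, and let $E'_j\leq X^*$ be the image of its transpose.

Enlarging $Y$ by a subspace $P\leq V'/Y$ lowers $\rho$ by $\sum_j\dim(E_j\cap P)$. By minimality this sum is at most $K\dim P$. Replacing $X$ by the annihilator of a subspace $P\leq X^*$ gives the same inequality for the $E'_j$. Lemma \ref{lem:scale} therefore provides orthogonal projections $\pi_j$ onto $E_j$ and $\pi'_j$ onto $E'_j$, each family with sum at most $2KI$. The Gram matrix $\Gamma_{ij}=\tr(\pi_i\pi_j)$ is real and positive semidefinite, with
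\[
 \tr\Gamma=\rho_K,\qquad\sum_{i,j}\Gamma_{ij}=\tr\Big(\big(\textstyle\sum_j\pi_j\big)^2\Big)\leq2K\rho_K.
\]
So the right side of \eqref{eq:second} is at most $\frac{10}{9}\cdot\frac98\tau\rho_K=\frac54\tau\rho_K$. The same holds for $\Gamma'_{ij}=\tr(\pi'_i\pi'_j)$.

For a set $S$ put $e_S=\sum_{j\in S}\dim E_j$. Any positive semidefinite $G$ has $\rk G\geq2\tr G-\tr G^2$, because $2\lambda-\lambda^2\leq1$. Taking $G=\sum_{j\in S}\pi_j$ gives
\[
 \dim\sum_{j\in S}E_j\geq2e_S-\sum_{i,j\in S}\Gamma_{ij},
\]
and similarly for the $E'_j$. Now $\overline M(1_S)$ factors as $X\to\bigoplus_{j\in S}E_j\to V'/Y$. The middle space has dimension $e_S$, and the two maps have ranks $\dim\sum_{j\in S}E'_j$ and $\dim\sum_{j\in S}E_j$. By Sylvester's rank inequality,
\[
 \rk M(1_S)\geq\rk\overline M(1_S)\geq3e_S-\sum_{i,j\in S}(\Gamma_{ij}+\Gamma'_{ij}).
\]
Summing with the weights $\mu_K(S)$, and using \eqref{eq:first} and \eqref{eq:second}, we get
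\[
 \sum_S\mu_K(S)\rk M(1_S)\geq3\tau\rho_K-\tfrac52\tau\rho_K=\frac{\rho_K}{32K}.
\]
Together with \eqref{eq:scales} this proves \eqref{eq:goal}.
\end{proof}

%----------------------------------------------------
\section{Nearly quadratic methods}\label{sec:algorithms}

To collect all the constants in one ring we use two results of Cohn \cite[Sections 4.5 and 5.3]{Cohn}. First, the coproduct of a family of division rings over a common division subring is a free ideal ring containing each factor. Second, a free ideal ring embeds in a division ring, its universal field of fractions, which is obtained by universally inverting all full matrices. An $(m\times m)$-matrix is \emph{full} if it is not a product of an $(m\times(m-1))$-matrix and an $((m-1)\times m)$-matrix.

\begin{proof}[Proof of \thmref{thm:main}(i) and the embedding statement]
Fix $n$ and $T$. Take the points $\ell_i=(\ell_{i1},\dots,\ell_{in})$ of \thmref{thm:points}. Since the $\ell_{i\beta}$ are central, \eqref{eq:bilinear} follows from the equations
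\begin{equation}\label{eq:system}
 \sum_{i=1}^rW_{\gamma i}\,\ell_{i\beta}\,U_{i\alpha}=T_{\alpha\beta\gamma}\qquad(1\leq\alpha,\beta,\gamma\leq n).
\end{equation}
These have the shape treated in \thmref{thm:solve}, with $k=\mathbb C$ and coefficient matrices
\[
 R_{\alpha\beta\gamma}=E_{\gamma\alpha}\otimes\diag(\ell_{1\beta},\dots,\ell_{r\beta}),
\]
where $E_{\gamma\alpha}$ is a matrix unit. We check \eqref{eq:hyp}.

Let $N=(N_{\alpha\beta\gamma})$ be a nonzero tuple of maps $V\to V'$. Define $M_\beta=\sum_{\alpha,\gamma}E_{\gamma\alpha}\otimes N_{\alpha\beta\gamma}$, a map $V^n\to(V')^n$. After permuting rows and columns,
\[
 \sum_{\alpha,\beta,\gamma} R_{\alpha\beta\gamma}\otimes N_{\alpha\beta\gamma}=M(\ell_1)\oplus\dots\oplus M(\ell_r).
\]
By \thmref{thm:points} the rank of this matrix is at least $3n\,\nu(M)$. Suppose that $M_\beta X\leq Y$ for all $\beta$. Let $X_0\leq V$ be the intersection of the preimages of $X$ under the $n$ coordinate inclusions. Let $Y_0\leq V'$ be the sum of the $n$ coordinate projections of $Y$. Every $N_{\alpha\beta\gamma}$ maps $X_0$ into $Y_0$, while $\codim X_0\leq n\codim X$ and $\dim Y_0\leq n\dim Y$. Hence $\nu(N)\leq n\,\nu(M)$, and the rank is at least $3\nu(N)>2\nu(N)$.

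So \eqref{eq:system} has a solution in a division $\mathbb C$-algebra. The entries of the solution generate a countable division ring $D_T$. There are countably many pairs $(n,T)$. Let $\Omega$ be the universal field of fractions of the coproduct of all the $D_T$ over $\mathbb Q$. It is countable and satisfies (i).

Given $\Delta_0$, let $\Delta$ be the universal field of fractions of the coproduct of $\Delta_0$, $\Omega$ and $\Omega^{\mathrm{op}}$ over $\mathbb Q$. An involution $\sigma$ of $\Delta_0$ extends to this coproduct by exchanging the last two factors. The operation $X\mapsto X^{\sigma t}$ preserves fullness, so the universal property extends $\sigma$ to an anti-endomorphism of $\Delta$. Its square fixes the coproduct and is therefore the identity.
\end{proof}

For matrix multiplication, fix $e\geq2$ and put $n=e^2$. Apply (i) to the structure constants $T$ of the algebra of $(e\times e)$-matrices. This gives $(r\times n)$-matrices $U=(U_{i\alpha})$ and $L=(\ell_{i\beta})$, and an $(n\times r)$-matrix $W=(W_{\gamma i})$. Pad with zeros so that $n$ divides $r$. By \eqref{eq:system}, the identity \eqref{eq:bilinear} also holds when the $x_\alpha$ and $y_\beta$ are square matrices over $\Delta$. The algorithm below is Strassen's block recursion \cite{Strassen69}, except that $e$ grows with $d$ and the linear combinations are also formed by recursive calls.

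\medskip
\noindent\texttt{Multiply$(~X,Y\in M_d(\Delta) : d=2^j~)$:}
\begin{enumerate}[(I)]
\item \textbf{[Small input]} If $j\leq2$, multiply directly. Otherwise set $h=\lfloor j/3\rfloor$, $e=2^h$, $n=e^2$ and $b=d/e$.
\item \textbf{[Encode]} Cut $X$ into $n$ blocks of size $b\times b$, and list the entries of each block in one row of an $(n\times b^2)$-matrix $\widetilde X$. Do the same for $Y$. Compute $U\widetilde X$ and $L\widetilde Y$ by calling \texttt{Multiply} on $(n\times n)$-blocks.
\item \textbf{[Block products]} For $i=1,\dots,r$, read row $i$ of $U\widetilde X$ and row $i$ of $L\widetilde Y$ as $(b\times b)$-matrices. Call \texttt{Multiply} on them, and store the result as row $i$ of $\widetilde Z$.
\item \textbf{[Decode]} Compute $W\widetilde Z$ by calling \texttt{Multiply} on $(n\times n)$-blocks and adding. Return its rows as the blocks of $XY$.
\end{enumerate}

\begin{proof}[Proof of \thmref{thm:main}(ii)]
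By padding we may assume that $d=2^j$. Correctness is \eqref{eq:bilinear}. Write the cost as $d^2c(j)$.

Note that $n$ divides $b^2$. Each of the three products in steps (II) and (IV) makes $(r/n)(b^2/n)$ calls of size $n$, at total cost $rb^2c(2h)$. Step (IV) needs at most $rb^2$ further additions, and step (III) costs $rb^2c(j-h)$. Since $rb^2=(r/n)d^2$,
\[
 c(j)\leq\frac rn\big(3c(2h)+c(j-h)+1\big),\qquad\frac rn=O(j).
\]
For $j\geq3$ both $2h$ and $j-h$ are at most $4j/5$. So the recursion has depth $O(\log j)$, and each level contributes a factor $O(j)$. Thus $c(j)\leq j^{O(\log j)}$.
\end{proof}

For (iii) we use the block recursion of Wilson \cite[Section 3]{Wilson}, shortened by dividing by $2$. We include it to check that it loses only a logarithmic factor at exponent $2$.

To \emph{normalize} a matrix $X$ is to find invertible $P,Q$ with $PXQ=\left[\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right]$. If $X$ is invertible, this gives $X^{-1}=QP$. If $X=sX^{\sigma t}$, then $PXP^{\sigma t}=X'\oplus0$ with $X'$ nonsingular; we call this \emph{splitting off the radical}.

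\medskip
\noindent\texttt{Orthogonalize$(~B=sB^{\sigma t}\text{ nonsingular of size }d~)$:}
\begin{enumerate}[(I)]
\item \textbf{[Small input]} If $d\leq1$, stop.
\item \textbf{[Leading block]} Split off the radical of the leading block of size $\lceil d/2\rceil$, leaving a nonsingular part $B'$. Use $(B')^{-1}$ to clear the rows and columns through $B'$. The matrix becomes
$B'\oplus\left[\begin{smallmatrix}0&X\\sX^{\sigma t}&*\end{smallmatrix}\right]$,
and the rows of $X$ are independent.
\item \textbf{[Hyperbolic part]} Normalize $X$, so that $PXQ=[\,I\ \ 0\,]$, and change basis by $P\oplus Q^{\sigma t}$. The second summand becomes a matrix $C$ as below, and we define $G$ from it:
\[
 C=\begin{bmatrix}0&I&0\\sI&Z&Y\\0&sY^{\sigma t}&B''\end{bmatrix},\qquad
 G=\begin{bmatrix}I&0&0\\-Z/2&I&0\\-sY^{\sigma t}&0&I\end{bmatrix}.
\]
Then $GCG^{\sigma t}=\left[\begin{smallmatrix}0&I\\sI&0\end{smallmatrix}\right]\oplus B''$. Permute the first summand into blocks $\left[\begin{smallmatrix}0&1\\s&0\end{smallmatrix}\right]$. If $s=-1$ these equal $J$. If $s=1$, the basis change $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ turns each into $[2]\oplus[-2]$.
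\item \textbf{[Recursion]} Call \texttt{Orthogonalize} on $B'$ and $B''$, and return the product of all the basis changes.
\end{enumerate}

\begin{proof}[Proof of \thmref{thm:main}(iii)]
By (ii), a product of matrices with at most $d$ rows and columns costs at most $d^2g(d)$, where $g$ is nondecreasing and $g(d)=(\log d)^{O(\log\log d)}$.

We first bound the cost $E(d)$ of normalizing such a matrix, by the usual block elimination. Halve the rows and the columns, and visit the four blocks in the order $11,12,21,22$. At each visit, normalize what remains of the block recursively, and apply the same operations to the whole rows and columns concerned. Then use the resulting identity matrix to clear the rows and columns through it, and set these aside. The remainder of the current block is now zero.

Previously visited blocks stay zero. Indeed, clearing from block $(i,j)$ changes an earlier block $(i',j')$ by the product of a submatrix of block $(i',j)$ and a submatrix of block $(i,j')$. At least one of those two blocks has already been visited. A final permutation completes the normalization. Thus
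\[
 E(d)\leq4E(\lceil d/2\rceil)+O(d^2g(d)),\qquad\text{so}\qquad E(d)=O(d^2g(d)\log d).
\]

Now split off the radical of $B$ and call \texttt{Orthogonalize} on the rest. Each call makes a bounded number of normalizations and matrix products, and two recursive calls of size at most $\lceil d/2\rceil$. The total cost, including the computation of $A$, is $O(d^2g(d)\log d)$.
\end{proof}

%==============================================
\section{Adjustments and limitations}\label{sec:adjust}

The constants used by \texttt{Multiply} depend on $d$. A finite set suffices for any fixed exponent above $2$. Given $\epsilon>0$, choose $e$ so large that the number $r=O(e^2\log e)$ from \thmref{thm:main}(i) is at most $e^{2+\epsilon}$. Use this $e$ at every level, and form the linear combinations directly. The result is a single recursive program, with finitely many constants, that multiplies matrices in $O(d^{2+\epsilon})$ operations. The recurrences above then give the same bound for \eqref{eq:standard}.

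Part (i) also applies to Kronecker powers. The $j$th power of a rational $(n\times n\times n)$-tensor has an expression \eqref{eq:bilinear} with $O(jn^j\log n)$ terms. So its asymptotic rank, with coefficients in $\Omega$, is at most $n$. Over fields the corresponding statement is the general form of Strassen's asymptotic rank conjecture.

None of this lowers the known bounds for fields. If a division ring of characteristic $0$ is finite-dimensional over its center, each of its operations can be simulated by a bounded number of central operations, and its exponent is $\omega$. Likewise, a solution of \eqref{eq:system} for $(e\times e)$-matrix multiplication in complex matrices of any fixed size would give $\omega\leq\log_e r$. \thmref{thm:solve} does not provide solutions of that kind. What does follow is that a proof of $\omega>2$ in characteristic $0$ cannot apply to all division rings in this model.

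Finally, \thmref{thm:solve} holds over every field, but our proof of \thmref{thm:points} uses positive definite inner products. We do not know whether \thmref{thm:main} has an analogue in positive characteristic.

\begin{thebibliography}{99}

\bibitem{ADWXXZ} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, \emph{More asymmetry yields faster matrix multiplication}, Proc. SODA 2025.

\bibitem{AL} J. Alman and B. Li, \emph{Asymptotic rank speedup theorems, revisited}, arXiv:2605.21738.

\bibitem{Barthe} F. Barthe, \emph{On a reverse form of the Brascamp-Lieb inequality}, Invent. Math. \textbf{134} (1998), 335--361.

\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput. \textbf{41} (2012), 1704--1721; arXiv:0808.0163.

\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ, and T. Tao, \emph{The Brascamp-Lieb inequalities: finiteness, structure and extremals}, Geom. Funct. Anal. \textbf{17} (2008), 1343--1415.

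\bibitem{Bridgeland} T. Bridgeland, \emph{Stability conditions on K3 surfaces}, Duke Math. J. \textbf{141} (2008), 241--291.

\bibitem{BCS} P. B\"urgisser, M. Clausen, and M. A. Shokrollahi, \emph{Algebraic complexity theory}, Springer, 1997.

\bibitem{CL} J. Chuang and A. Lazarev, \emph{Rank functions on triangulated categories}, arXiv:2101.01248.

\bibitem{Cohn} P. M. Cohn, \emph{Skew fields: theory of general division rings}, Cambridge University Press, 1995.

\bibitem{DLSW} M. L. Do\u{g}an, V. Lysikov, K. Sakabe, and M. Walter, \emph{Tensor value and the $9/4$ bound for matrix multiplication}, arXiv:2611.09716.

\bibitem{DGOS} Z. Dvir, A. Garg, R. Oliveira, and J. Solymosi, \emph{Rank bounds for design matrices with block entries and geometric applications}, arXiv:1610.08923.

\bibitem{EGOW} K. Efremenko, A. Garg, R. Oliveira, and A. Wigderson, \emph{Barriers for rank methods in arithmetic complexity}, Proc. ITCS 2018.

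\bibitem{Forster} J. Forster, \emph{A linear lower bound on the unbounded error probabilistic communication complexity}, J. Comput. System Sci. \textbf{65} (2002), 612--625.

\bibitem{FR} M. Fortin and C. Reutenauer, \emph{Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank}, S\'em. Lothar. Combin. \textbf{52} (2004), B52f.

\bibitem{Gabriel} P. Gabriel, \emph{Des cat\'egories ab\'eliennes}, Bull. Soc. Math. France \textbf{90} (1962), 323--448.

\bibitem{HRS} D. Happel, I. Reiten, and S. O. Smal\o, \emph{Tilting in abelian categories and quasitilted algebras}, Mem. Amer. Math. Soc. \textbf{120} (1996), no. 575.

\bibitem{Macri} E. Macr\`i, \emph{Stability conditions on curves}, Math. Res. Lett. \textbf{14} (2007), 657--672.

\bibitem{OpenAI} OpenAI, \emph{An upper bound of $9/4$ for the matrix multiplication exponent}, preprint, October 2026, github.com/openai/math.

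\bibitem{Strassen69} V. Strassen, \emph{Gaussian elimination is not optimal}, Numer. Math. \textbf{13} (1969), 354--356.

\bibitem{Strassen88} V. Strassen, \emph{The asymptotic spectrum of tensors}, J. Reine Angew. Math. \textbf{384} (1988), 102--152.

\bibitem{Wilson} J. B. Wilson, \emph{Optimal algorithms of Gram-Schmidt type}, arXiv:0910.0435.

\end{thebibliography}

\end{document}
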